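# Exact Minimax Constants for Learning Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rate for least squares regression over a Hölder ball has been known since the early 1980s. The corresponding constant has remained undetermined, because Pinsker's theorem and its extensions apply to ellipsoids and other classes defined by coefficients. In this work, we show for every smoothness $\alpha>0$ and every dimension $d$ that the normalized minimax risk over a Hölder ball converges. The limit is an explicit functional of the design density, the noise level and the test distribution, multiplied by a single number $c(\alpha,d)$, for which we give matching variational formulas. We further construct one localized estimator that attains the limit without knowing any of these quantities. In contrast to Pinsker's setting, it turns out that linear estimators never attain it. Finally, we evaluate the constant for Lipschitz functions in high dimension, where $c(1,d)\sim e/(2\pi d)$.

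## 1. Introduction

Suppose that we observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$, where $x_i\in[0,1]^d$ and $y_i$ is the value $f(x_i)$ of an unknown function corrupted by Gaussian noise. The most common assumption in non-parametric regression is that $f$ is Lipschitz continuous or, more generally, Hölder smooth of order $\alpha$. The smallest worst-case squared $L_2$-error is then of order $n^{-2\alpha/(2\alpha+d)}$, see (Stone, 1982) and the books (Györfi et al., 2002; Tsybakov, 2009). Many learning methods achieve this rate. To distinguish between them, or to quantify the effect of the sampling distribution, one needs the constant in front of it.

For Sobolev ellipsoids, the constant was found by Pinsker (1980), who also showed that a linear estimator attains it. His theorem was transferred to regression in (Nussbaum, 1985; Efromovich, 1996) and made adaptive by Efromovich and Pinsker (1984). We refer to (Cai, 2012) for a survey and to (Allard, 2025) for recent refinements. Beyond ellipsoids, sharp results exist for hyperrectangles (Donoho et al., 1990) and for Besov bodies of wavelet coefficients (Donoho and Johnstone, 1998; Zhang, 2005). They rely on coordinates in which the problem splits into scalar problems. A Hölder ball agrees with such a body at best up to an equivalence of norms, which destroys the constant. For Hölder balls themselves, exact constants are known for the supremum norm loss (Korostelev, 1993; Donoho, 1994), where they come from a deterministic optimal recovery problem. For the $L_2$-loss in the regression model above, as far as we know, even the existence of a constant has been open, already for Lipschitz functions on an interval.

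In this article, we prove that the minimax risk over the Hölder ball of radius $L$ is
$$
(1+o(1))\;c(\alpha,d)\;L^{\frac{2d}{2\alpha+d}}\int w(x)\Big(\frac{\sigma^2(x)}{n\,p(x)}\Big)^{\frac{2\alpha}{2\alpha+d}}dx ,
$$
where $p$ is the design density, $\sigma^2$ is the noise variance, and $w$ is the weight of the loss. This includes the range $\alpha\le d/2$, in which asymptotic equivalence to white noise is not available, cf. (Brown and Zhang, 1998; Reiß, 2008).

Instead of splitting the problem in a basis, we split it in space. The upper bound treats small cells separately. It combines renormalization (Donoho and Low, 1992) with subadditivity in the spirit of (Beardwood et al., 1959), and it becomes adaptive through the cellwise training/validation scheme of Eberts and Steinwart (2015). The main difficulty is the lower bound, since hard instances on neighboring cells need not combine to a function with the same Hölder constant. We show that they can be modified to do so at a negligible loss of Bayes risk.

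Section 2 describes the setting and the number $c(\alpha,d)$. Section 3 presents the exact minimax risk, and Section 4 an estimator that attains it. In Section 5, we consider linear estimators and the Lipschitz case. The proofs are collected in Section 6.

## 2. Description of the Setting and of the Constant

Throughout, $X:=[0,1]^d$, cubes are closed and axis-parallel, and $|Q|$ is the volume of $Q$. For $\alpha>0$, we write
$$
k:=\lceil\alpha\rceil-1,\qquad \beta:=\alpha-k\in(0,1],\qquad a:=\frac{2\alpha}{2\alpha+d}.
$$
We fix an arbitrary norm on tensors of order $k$, which is the absolute value if $k=0$. For a convex set $A$ and $f\in C^k(A)$, let
$$
|f|_{\alpha,A}:=\sup_{x\ne y\in A}\frac{\|D^kf(x)-D^kf(y)\|}{|x-y|^{\beta}},
$$
where $|x-y|$ is the Euclidean distance. The Hölder ball is
$$
\mathcal H(L,B):=\{f\in C^k(X): |f|_{\alpha,X}\le L,\ \|f\|_\infty\le B\}.
$$
We make the following assumption on the data and the loss.

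**(P)** The $x_i$ are i.i.d. with density $p$ on $X$, and $y_i=f(x_i)+\sigma(x_i)\xi_i$, where the $\xi_i$ are i.i.d. standard normal and independent of the $x_i$. The functions $p,\sigma:X\to(0,\infty)$ and $w:X\to[0,\infty)$ are continuous, and $w\not\equiv0$.

The risk of an estimator $\hat f$ and the minimax risk are
$$
\mathcal R_n(\hat f,f):=\mathbb E\int_X w\,(\hat f-f)^2dx,\qquad \mathcal R_n^*:=\inf_{\hat f}\sup_{f\in\mathcal H(L,B)}\mathcal R_n(\hat f,f).
$$
For $w=p$, this is the usual excess least squares risk. Other weights describe covariate shift or the error on a subregion.

To define the constant, we need an idealized problem on a single cell. Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, let $\Pi_N$ be the orthogonal projection of $L_2(X)$ onto $\mathcal P_N$, and let $\kappa:=\dim\mathcal P_k$. By Taylor's formula and the Arzelà–Ascoli theorem, the convex set
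$$
\Theta:=\{\theta\in C^k(X):|\theta|_{\alpha,X}\le1,\ \Pi_k\theta=0\}
$$
is compact in $C(X)$. With $W$ denoting standard Gaussian white noise, we define
$$
v(t):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\hat\theta(\theta+\sqrt t\,W)-\theta\|_2^2,
\qquad
c:=c(\alpha,d):=\inf_{t>0}\frac{v(t)+\kappa t}{t^{a}}. \tag{1}
$$
For $k\ge1$, this number also depends on the chosen tensor norm.

Every estimator on a cell thus gives an upper bound for $c$. Lower bounds come from priors. For a square integrable random function $F$ that is independent of $W$, the Bayes risk is
$$
b(F,t):=\mathbb E\big\|F-\mathbb E[F\mid F+\sqrt t\,W]\big\|_2^2 .
$$
We write $b(F,t\mid S)$ if a further variable $S$ is observed, where $(F,S)$ is independent of $W$. Both quantities increase with $t$, and $b(\gamma F,\gamma^2t)=\gamma^2b(F,t)$.

If $\alpha\in\mathbb N$, let $\mathcal P^*$ be the set of homogeneous polynomials $P$ of degree $\alpha$ with $|P|_{\alpha,\mathbb R^d}\le1$, including $0$. Otherwise, let $\mathcal P^*:=\{0\}$. For $P\in\mathcal P^*$ and a cube $Q$, we call $u\in C^k(\mathbb R^d)$ *$(P,Q)$-admissible* if it satisfies the following condition.

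**(A)** The support of $u$ lies in the interior of $Q$, and $|P+u|_{\alpha,\mathbb R^d}\le1$. If $\alpha\notin\mathbb N$, then in addition $\|D^ku(x)\|\le\frac12\operatorname{dist}(x,Q^c)^\beta$ for all $x$.

Admissible functions can be rescaled and glued together without increasing the Hölder constant.

**Lemma 1.** *If $u$ is $(P,Q)$-admissible, then $s^\alpha u((\cdot-z)/s)$ is $(P,z+sQ)$-admissible for all $s>0$ and $z\in\mathbb R^d$. If $Q_1,\dots,Q_m$ have disjoint interiors and $u_j$ is $(P,Q_j)$-admissible for every $j$, then $|P+\sum_ju_j|_{\alpha,\mathbb R^d}\le1$.*

An *admissible prior on $Q$* is a random function with finitely many values, all of which are $(P,Q)$-admissible for the same $P$. The next theorem, which is the core of our analysis, shows that such priors suffice.

**Theorem 2.** *We have $0<c<\infty$ and*
$$
c=\lim_{t\to0}t^{-a}v(t)=\sup\Big\{\frac{b(U,1)}{|Q|}: Q\text{ is a cube and }U\text{ is an admissible prior on }Q\Big\}.
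$$

## 3. The Exact Minimax Risk

Let $B_0:=\max_{P\in\mathcal P^*}\|P\|_{L_\infty(X)}$, so that $B_0=0$ for $\alpha\notin\mathbb N$. Moreover, we write
$$
\Phi:=L^{2(1-a)}\int_X w\,(\sigma^2/p)^a\,dx .
$$

**Theorem 3.** *Assume (P), and let $\alpha>0$, $L>0$, and $B>LB_0$. Then*
$$
\lim_{n\to\infty}n^{a}\,\mathcal R_n^*=c(\alpha,d)\,\Phi .
$$

The functions used for the lower bound converge in $C^k(X)$ to an element of $L\mathcal P^*$. For $\alpha\notin\mathbb N$, the same limit therefore holds for the norm ball $\{\|f\|_{C^k}+|f|_{\alpha,X}\le L\}$.

Note that the power $a$ appears inside the integral defining $\Phi$. For Sobolev ellipsoids it appears outside, see (Efromovich, 1996), since there roughness can be moved to the regions with the least information. Theorem 3 also determines the best sampling density for a test density $w>0$. By Hölder's inequality, it is proportional to $(w\sigma^{2a})^{1/(1+a)}$. For constant noise, sampling from the test distribution is thus optimal only if that distribution is uniform.

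## 4. A Localized Estimator with Data-Dependent Parameter Selection

For $0\le j<N$, let $E_{j,N}$ be the orthogonal complement of $\mathcal P_j$ in $\mathcal P_N$. We fix a countable set of bounded Lipschitz maps $\psi:E_{j,N}\to E_{j,N}$ such that every bounded continuous map is the pointwise limit of a uniformly bounded sequence from this set. For example, one can take the piecewise multilinear interpolants of finitely supported rational data on dyadic grids. We call the triples $(j,N,\psi)$ *rules* and enumerate them once and for all.

We reserve the last $n_2:=\lfloor n/\log n\rfloor$ samples for validation and train on the others. A rule, an integer $m$, and an amplitude $\lambda>0$ determine a *candidate* as follows. Divide $X$ into $m^d$ cubes $Q=z+X/m$. On each of them, fit $\hat q\in\mathcal P_N$ by least squares to the training pairs $(m(x_i-z),y_i)$ with $x_i\in Q$, taking the solution of smallest norm. The prediction at $z+u/m$ is the value at $u$ of
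$$
\Pi_j\hat q+\lambda\,\psi\big((\hat q-\Pi_j\hat q)/\lambda\big), \tag{2}
$$
clipped at $\pm\log n$.

Let $\Gamma_n:=\{(1+1/\log n)^i:i\in\mathbb N_0\}\cap[1,n]$. We use the first $\lceil\log n\rceil$ rules, all $m=\lceil\gamma\rceil$, and all $\lambda=1/\gamma'$ with $\gamma,\gamma'\in\Gamma_n$. This gives $O(\log^5n)$ candidates. Finally, we divide $X$ into $\lceil\log n\rceil^d$ congruent cubes $A$. On each $A$, the estimator $\hat f_n$ equals a candidate with the smallest squared error on the validation samples in $A$.

**Theorem 4.** *Assume (P), let $\alpha,L,B>0$, and let $O$ be a relatively open subset of $X$ containing the support of $w$. Let $\mathcal F$ be the set of measurable $f:X\to[-B,B]$ with $|f|_{\alpha,Q}\le L$ for all cubes $Q\subset O$. Then*
$$
\limsup_{n\to\infty}\;n^a\sup_{f\in\mathcal F}\mathcal R_n(\hat f_n,f)\le c(\alpha,d)\,\Phi .
$$

The estimator does not depend on $\alpha$, $L$, $B$, $p$, $\sigma$, $w$, or $O$. Taking $O=X$ shows that it is asymptotically minimax over all the balls of Theorem 3 simultaneously. For smaller $O$, it attains the rate and the constant belonging to the smoothness of $f$ on $O$, however rough $f$ is elsewhere.

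## 5. Linear Estimators and the Lipschitz Case

We call an estimator *linear* if it has the form $g_0+\sum_iy_ig_i$, where the $g_i\in L_2(X)$ may depend on $x_1,\dots,x_n$ and on all parameters of the problem, but not on the labels. Examples are kernel ridge regression, Gaussian process posterior means, local polynomials, and nearest neighbor rules, as long as their hyperparameters do not depend on the labels. The following theorem shows that the second half of Pinsker's theorem fails for every Hölder ball.

**Theorem 5.** *Under the assumptions of Theorem 3, we have*
$$
\liminf_{n\to\infty}\;n^a\inf_{\hat f\text{ linear}}\ \sup_{f\in\mathcal H(L,B)}\mathcal R_n(\hat f,f)>c(\alpha,d)\,\Phi .
$$

We do not have a closed form of $c(\alpha,d)$ for fixed $d$. For Lipschitz functions, however, we can determine it up to a factor that tends to one with the dimension. Let $V_d$ be the volume of the Euclidean unit ball and
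$$
\Omega:=\Big(\frac{(2\pi)^d(d+1)(d+2)}{d\,V_d}\Big)^{\frac1{d+2}},\qquad c_d^{\rm Pin}:=\Big(1+\frac2d\Big)\Omega^{-2}. \tag{3}
$$
The latter is Pinsker's constant for the larger class $\{\int|\nabla f|^2\le1\}$.

**Theorem 6.** *We have $c(1,d)<c_d^{\rm Pin}$ for all $d\ge1$. Moreover, there is a universal constant $C$ such that, for all $d\ge2$,*
$$
c(1,d)\ge\Big(1-C\sqrt{\frac{\log d}{d}}\Big)c_d^{\rm Pin}.
$$
*In particular, $c(1,d)\sim e/(2\pi d)$ as $d\to\infty$.*

## 6. Proofs

Unless stated otherwise, constants $C,C_1,\dots$ depend only on $\alpha$, $d$, and the tensor norm. We write $Q_T:=[0,T]^d$ and $\Theta_T:=\{T^\alpha\theta(\cdot/T):\theta\in\Theta\}$. The map $\theta\mapsto T^\alpha\theta(\cdot/T)$ is $T^{\alpha+d/2}$ times an $L_2$-isometry. Hence the minimax risk over $\Theta_T$ at noise variance $t$ is
$$
v_T(t)=T^{2\alpha+d}\,v(tT^{-2\alpha-d})\ \ge\ c\,t^aT^d-\kappa t, \tag{4}
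$$
where the inequality follows from (1).

Every $f$ with $|f|_{\alpha,Q_T}\le1$ is the orthogonal sum of an element of $\mathcal P_k$ and an element of $\Theta_T$. Estimating the first part by the projection of the observation shows that
$$
\text{the minimax risk over }\{|f|_{\alpha,Q_T}\le1\}\text{ is at most }v_T(t)+\kappa t. \tag{5}
$$

### 6.1 Proofs of Section 2

**Proof of Lemma 1.** The rescaling preserves the seminorm and the distance condition in (A), and it changes $P$ only by an element of $\mathcal P_k$. This gives the first assertion.

For the second, let $f:=P+\sum_ju_j$. If $\alpha\in\mathbb N$, every point has a neighborhood on which $f$ equals $P$ or some $P+u_j$. Thus $D^kf$ is locally, and hence globally, $1$-Lipschitz.

Now let $\alpha\notin\mathbb N$. If $x$ and $y$ lie in a common cube, the required bound follows from $|u_j|_{\alpha,\mathbb R^d}\le1$. Otherwise, (A) shows that both $\|D^kf(x)\|$ and $\|D^kf(y)\|$ are at most $\frac12|x-y|^\beta$. ∎

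For later use, we fix a smooth function $\phi$, supported in the interior of $X$, with $\|\phi\|_2=1$ and $\Pi_k\phi=0$. For some $c_0>0$, the functions $\pm c_0\phi$ are $(0,X)$-admissible. For $Q=z+\ell X$, let $\phi_Q:=\ell^{-d/2}\phi((\cdot-z)/\ell)$. For cubes of side $\ell$ with disjoint interiors, the $\phi_Q$ are orthonormal, and Lemma 1 yields
$$
\Big|c_0\ell^{\alpha+d/2}\sum_Qe_Q\phi_Q\Big|_{\alpha,\mathbb R^d}\le1\qquad\text{for all signs }e_Q\in\{\pm1\}. \tag{6}
$$

The proof of Theorem 2 requires four lemmas. The first reduces the cell problem to finite priors and to rules.

**Lemma 7.** *For all $t,\varepsilon>0$, there is a random element $F$ of $\Theta$ with finitely many values and $b(F,t)\ge v(t)-\varepsilon$. Moreover, there is a rule $(k,N,\psi)$ with*
$$
r(\psi,t):=\sup_{\theta\in\Theta}\mathbb E\big\|\psi\big((\Pi_N-\Pi_k)(\theta+\sqrt tW)\big)-\theta\big\|_2^2\le v(t)+\varepsilon .
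$$

**Proof.** Let $\mathcal D$ be the convex set of all estimators $\psi\circ(\Pi_N-\Pi_k)$, where $N>k$ and $\psi:E_{k,N}\to E_{k,N}$ is bounded and continuous. Their risk functions are continuous on the compact set $\Theta$. The average risk is therefore affine and continuous on the weakly compact set of priors, and it is convex on $\mathcal D$. By the minimax theorem of Fan (1953), the infimum over $\mathcal D$ of the maximal risk equals the maximum over priors of the infimum over $\mathcal D$ of the average risk.

The last infimum is the Bayes risk of the prior. This follows from the density of polynomials in $L_2(X)$, martingale convergence, and the density of bounded continuous functions in $L_2$. Bayes risks are at most $v(t)$, and maximal risks are at least $v(t)$. Hence both sides of the minimax identity equal $v(t)$.

Approximating $\psi$ boundedly and pointwise now gives the second assertion. The risks converge uniformly on $\Theta$, because Gaussian densities with fixed covariance and bounded means have a common integrable majorant.

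For the first assertion, take $F_0$ with $b(F_0,t)=v(t)$, and let $F$ be its rounding to a finite $\varepsilon'$-net of $\Theta$. The laws of $(F_0,F_0+\sqrt tW)$ and $(F_0,F+\sqrt tW)$ differ by at most $\varepsilon'/\sqrt t$ in total variation. Applying the bounded Bayes estimator of $F$ to $F_0+\sqrt tW$ thus gives $v(t)\le b(F,t)+O(\varepsilon')$. ∎

The second lemma shows that a component of small entropy and a component of small norm can be removed from a prior, at the price of slightly changing the noise level. We use the identity of Guo et al. (2005): for a square integrable random vector $F$ and $Y_s:=F+s^{-1/2}W$, the mutual information is
$$
I(F;Y_s)=\frac12\int_0^sb(F,1/r)\,dr. \tag{7}
$$
Perturbing an estimation problem by a little side information is a familiar device, see e.g. (Montanari, 2008).

**Lemma 8.** *Let $F$ be a square integrable random element of a finite-dimensional subspace of $L_2(Q_T)$. Assume that $F=U+G+\Delta$, where $U$, $\Delta$, and a variable $Z$ are functions of $F$, and $G$ is a function of $Z$. If $Z$ has at most $e^{h}$ values and $\mathbb E\|\Delta\|_2^2\le h$, then, for all $\tau\in(0,1]$,*
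$$
b\big(F,(1+\tau)^{-1}\big)\le\Big(\sqrt{b(U,1+\tau\mid Z)}+\sqrt h\Big)^2+3h/\tau^2 .
$$

**Proof.** Let $W'$ be an independent white noise and $S:=(Z,\Delta+\sqrt\tau W')$. Comparing the conditional law of $S$ given $F$ with the product of the uniform distribution and the law of $\sqrt\tau W'$ gives
$$
I(F;S)\le h+\frac h{2\tau}.
$$
Since $Y_s$ and $S$ are conditionally independent given $F$, we have
$$
I(F;Y_s)-I(F;Y_s\mid S)=I(Y_s;S)\le I(F;S).
$$
We apply (7) with $s=1+\tau$ to both terms on the left. The resulting integrand $b(F,1/r)-b(F,1/r\mid S)$ is non-negative. For $r\in[1,1+\tau]$, it is at least $b(F,(1+\tau)^{-1})-b(F,1\mid S)$. Consequently,
$$
b\big(F,(1+\tau)^{-1}\big)\le b(F,1\mid S)+3h/\tau^2 .
$$
From $S$ and $Y_1$, we can compute
$$
Y':=Y_1-G-(\Delta+\sqrt\tau W')=U+(W-\sqrt\tau W'),
$$
which is an observation of $U$ at noise variance $1+\tau$. Estimating $F$ by $G+\mathbb E[U\mid Z,Y']$ and using the triangle inequality yields the assertion. ∎

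Next, we describe the components that will be removed. For $T\in\rho\mathbb N$, divide $Q_T$ into *small cubes* of side $\rho$. Let $\mathcal G=\mathcal G(T,\rho,\delta,\eta)$ be the set of all $g\in C^k(Q_T)$ such that

- $|g|_{\alpha,Q_T}\le C_1$ and $\|g\|_\infty\le C_1T^\alpha$;
- on all but a fraction $\delta$ of the small cubes, $g$ is uniformly within $\eta/2$ of some element of $\mathcal P_{k+1}$, which may depend on the cube.

The constant $C_1$ is specified in the proof of Lemma 10.

**Lemma 9.** *For every $\eta\in(0,1)$, there are $\delta>0$ and $\rho_0\ge2$ such that, for all $\rho\ge\rho_0$ and $T\in\rho\mathbb N$, the set $\mathcal G$ can be covered by $\exp(\eta T^d)$ balls of radius $\eta$ in $L_\infty(Q_T)$.*

**Proof.** We use the following bound of Kolmogorov and Tikhomirov (1959), in rescaled form. On a cube of side $r$, the functions with seminorm at most $C$ and supremum norm at most $Cr^\alpha$ have, for $\varepsilon\le r^\alpha$, a uniform $\varepsilon$-net of log-cardinality at most $C'r^d\varepsilon^{-d/\alpha}$.

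To describe $g\in\mathcal G$, we first choose a net element $g_0$ with $|g_0|_{\alpha,Q_T}\le C_1$ and $\|g-g_0\|_\infty\le\rho^\alpha$, together with the set of exceptional small cubes. The logarithm of the number of choices is at most $C(T/\rho)^d$.

On an exceptional cube, describing $g-g_0$ to accuracy $\eta$ contributes at most $C\rho^d\eta^{-d/\alpha}$. On any other cube, the approximating polynomial is within $\rho^\alpha+1$ of $g_0$ and lies in a space of fixed dimension. Describing it to accuracy $\eta/2$ contributes at most $C\log(\rho/\eta)$. The total is at most
$$
CT^d\big(\rho^{-d}\log(\rho/\eta)+\delta\eta^{-d/\alpha}\big),
$$
which is at most $\eta T^d$ for small $\delta$ and large $\rho$. ∎

The fourth lemma decomposes every Hölder function into nearly admissible pieces and a remainder in $\mathcal G$. For integer $\alpha$, its proof selects a good scale, as in quantitative differentiation, cf. (Dorronsoro, 1985).

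**Lemma 10.** *For every $\varepsilon\in(0,1)$, there is a finite set $\mathcal P^*_\varepsilon\subset\mathcal P^*$ with the following property. For all $\delta,\eta\in(0,1)$ and $\rho\ge2$, there are arbitrarily large $T\in\rho\mathbb N$ such that every $f\in\Theta_T$ can be written as*
$$
f=\sum_Qu_Q+g,\qquad g\in\mathcal G(T,\rho,\delta,\eta).
$$
*Here $Q$ runs through the partition of $Q_T$ into cubes of some side $R\in\rho\mathbb N$, which may depend on $f$, and $u_Q/(1+\varepsilon)$ is $(P_Q,Q)$-admissible for some $P_Q\in\mathcal P^*_\varepsilon$.*

**Proof.** Let $\delta':=\delta/(16d)$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes outside $[\delta',1-\delta']^d$ and equals $1$ on $[2\delta',1-2\delta']^d$. Let $\chi_Q$ be its copy on a cube $Q$. If $Q$ has side $R\in\rho\mathbb N$ with $\rho/R\le\delta'$, then $\chi_Q=1$ on all but a fraction $6d\delta'\le\delta/2$ of the small cubes in $Q$.

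*Case $\alpha\notin\mathbb N$.* We take $R=T$ and subtract an average of mollifications over many scales. Let $K$ be smooth and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,k$. For $j=1,\dots,J$, let
$$
\ell_j:=2^j\ell,\qquad f_j:=f*\ell_j^{-d}K(\cdot/\ell_j).
$$
These functions are defined on $Q':=[\ell_J,T-\ell_J]^d$. There, Taylor's formula and $\int\nabla K=0$ give
$$
\|D^i(f-f_j)\|\le C\ell_j^{\alpha-i}\quad(0\le i\le k),\qquad\|D^{k+1}f_j\|\le C\ell_j^{\beta-1}. \tag{8}
$$
For $x,y\in Q'$ at distance $r$, the increment of $D^k(f-f_j)$ is thus bounded both by $r^\beta+C\ell_j^{\beta-1}r$ and by $C\ell_j^\beta$. It is therefore at most
$$
r^\beta\Big(1+C\min\{(r/\ell_j)^{1-\beta},(\ell_j/r)^\beta\}\Big).
$$
Since $0<\beta<1$, the sum of these minima over $j$ is bounded uniformly in $r$, $\ell$, and $J$. Consequently,
$$
\bar f:=f-\frac1J\sum_{j=1}^Jf_j\qquad\text{satisfies}\qquad|\bar f|_{\alpha,Q'}\le1+C/J.
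$$
We fix $J$ with $C/J\le\varepsilon/2$. By (8), we can then fix $\ell$ so large that $J^{-1}\sum_jf_j$ is within $\eta/2$ of its Taylor polynomial of degree $k$ on every small cube in $Q'$.

For $\delta'T>\max\{\ell_J,\rho\}$, let $u:=\chi_{Q_T}\bar f$, extended by zero. By (8), the derivatives of $\bar f$ up to order $k$ are bounded independently of $T$. By the Leibniz rule, $D^ku-\chi_{Q_T}D^k\bar f$ has supremum norm and Lipschitz constant $O(1/T)$. The $\beta$-Hölder constant of $\chi_{Q_T}$ is $O(T^{-\beta})$. Hence
$$
|u|_{\alpha,Q'}\le1+\varepsilon/2+O(T^{-\beta}).
$$
The same bound holds on $\mathbb R^d$, because the nearest point projection onto $Q'$ is $1$-Lipschitz and does not change the value of $D^ku$. Finally, $D^ku$ is bounded independently of $T$ and vanishes within distance $\delta'T$ of $Q_T^c$. For large $T$, the function $u/(1+\varepsilon)$ is thus $(0,Q_T)$-admissible. Where $\chi_{Q_T}=1$, we have $g=f-u=J^{-1}\sum_jf_j$, so $g$ has the required polynomial approximations.

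*Case $\alpha\in\mathbb N$.* The set $\mathcal A:=\{D^\alpha P:P\in\mathcal P^*\}$ is the unit ball of a norm on the symmetric tensors of order $\alpha$. A function with Lipschitz $k$-th derivative on a convex domain has seminorm at most $s$ if and only if its derivative of order $\alpha$ lies in $s\mathcal A$ almost everywhere. We write $A:=D^\alpha f$, and $A_S\in\mathcal A$ for the mean of $A$ over a cube $S$. We first claim the following.

*For every $\gamma>0$ and all sufficiently large $M\in\mathbb N$, suppose that $|f|_{\alpha,X}\le1$ and*
$$
M^{-d}\sum_S|A_S-A_X|^2\le1/M, \tag{9}
$$
*where $S$ runs through the $M^d$ congruent subcubes of $X$ and $|\cdot|$ is the Euclidean norm. Then there is a $q\in\mathcal P_\alpha$ with $D^\alpha q=A_X$ and $\|f-q\|_{C^k(X)}\le\gamma$.*

Indeed, suppose that there are counterexamples $f_M$ along a sequence $M\to\infty$. Choose $q_M$ with the prescribed derivative of order $\alpha$ such that all derivatives of $f_M-q_M$ up to order $k$ vanish at $0$. A subsequence of $f_M-q_M$ converges in $C^k(X)$. By (9), $D^\alpha(f_M-q_M)\to0$ in the sense of distributions. The limit thus lies in $\mathcal P_k$ and has a vanishing Taylor polynomial, so it is zero. This is a contradiction.

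Now let $T=\rho M^J$. For $j=0,\dots,J$, consider the piecewise means of $A$ on the grid of side $\rho M^j$. Their successive differences are orthogonal in $L_2(Q_T)$, and $A$ is bounded. For some $j\ge1$, the difference between levels $j-1$ and $j$ therefore has squared norm at most $CT^d/J$. Let $R:=\rho M^j$. By Markov's inequality, for all but a fraction $CM/J$ of the cubes $Q=z+RX$, the function $R^{-\alpha}f(z+R\,\cdot)$ satisfies (9).

On these cubes, let $q_Q$ be the polynomial of the claim, scaled back to $Q$, and put $u_Q:=\chi_Q(f-q_Q)$. On the other cubes, put $u_Q:=0$ and $P_Q:=0$. In the first case, the Leibniz rule gives
$$
A_Q+D^\alpha u_Q=\chi_QA+(1-\chi_Q)A_Q+O(\gamma)\qquad\text{almost everywhere},
$$
where the implied constant depends on $\chi$ but not on $R$. By convexity, the right side lies in $(1+\varepsilon/2)\mathcal A$ if $\gamma$ is small.

We round $A_Q$ to an element $D^\alpha P'$ of a fixed finite $(\varepsilon/2)$-net of $\mathcal A$, where $P'\in\mathcal P^*$. Then $|P'+u_Q|_{\alpha,\mathbb R^d}\le1+\varepsilon$, and we take $P_Q:=P'/(1+\varepsilon)$. Where $\chi_Q=1$, the remainder $g$ equals $q_Q\in\mathcal P_{k+1}$. It remains to choose first $\gamma$, then $M\ge1/\delta'$, and then any $J$ with $CM/J\le\delta/2$.

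In both cases, $|\sum_Qu_Q|_{\alpha,Q_T}\le3$. Since this sum vanishes near the origin, its supremum norm is at most $CT^\alpha$. The same bound holds for $f\in\Theta_T$. Thus $g$ satisfies the first condition defining $\mathcal G$ for a suitable $C_1$. ∎

**Proof of Theorem 2.** Clearly, $c<\infty$. For $t\le1$, use (6) with $1/\ell=\lceil t^{-1/(2\alpha+d)}\rceil$ and independent uniform signs. This gives $\ell^{-d}$ independent coefficients of size comparable to $\sqrt t$, so that $v(t)\ge t^a/C$. For $t\ge1$, we have $\kappa t\ge t^a$. Hence $c>0$.

Next, divide $X$ into $m^d$ cubes and apply (4) and (5) to each of them. This yields
$$
v(tm^{-2\alpha-d})\le m^{-2\alpha}(v(t)+\kappa t).
$$
Since $v$ is increasing, letting $m\to\infty$ and then optimizing over $t$ gives $\limsup_{s\to0}s^{-a}v(s)\le c$. Together with $v(s)\ge cs^a-\kappa s$, this proves the first identity. Equivalently,
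$$
T^{-d}v_T(1)\to c\qquad(T\to\infty). \tag{10}
$$

If $U$ is an admissible prior on $Q$, tile a large cube $Q_T$ with independent translates of $U$ and add $P$. By Lemma 1 and (5), we obtain $T^d\,b(U,1)/|Q|\le v_T(1)+\kappa$. By (10), the supremum in the theorem is at most $c$.

For the converse, fix $\tau,\eta\in(0,1)$ and define $\varepsilon$ by $(1+\varepsilon)^2=1+\tau$. Take $\delta$ and $\rho$ as in Lemma 9, with $\rho$ so large that $\rho^{-d}\log|\mathcal P_\varepsilon^*|\le\eta$. Take a large $T$ as in Lemma 10. By Lemma 7 and (4), there is a finitely valued $F$ in $\Theta_T$ with
$$
b\big(F,(1+\tau)^{-1}\big)\ge c(1+\tau)^{-a}T^d-\kappa-1.
$$
Decompose each value of $F$ by Lemma 10. Let $U:=\sum_Qu_Q$, let $G$ be the center of a ball of Lemma 9 that contains the remainder $g$, and let $\Delta:=g-G$. The variable $Z:=(R,(P_Q)_Q,G)$ has at most $T\exp(2\eta T^d)$ values, and $\|\Delta\|_2^2\le\eta^2T^d$. For large $T$, Lemma 8 thus applies with $h=3\eta T^d$. It shows that
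$$
T^{-d}\,b\Big(\frac U{1+\varepsilon},1\,\Big|\,Z\Big)=\frac{b(U,1+\tau\mid Z)}{(1+\tau)T^d}
$$
exceeds any given $c'<c$, provided that we choose first $\tau$ small, then $\eta$ small, and then $T$ large.

Hence there is a value of $Z$ for which the conditional law of $U/(1+\varepsilon)$ has Bayes risk greater than $c'T^d$. Under this law, the partition and the polynomials $P_Q$ are deterministic. Since the pieces can be estimated separately, this Bayes risk is at most the sum of the Bayes risks of the $u_Q/(1+\varepsilon)$. One of these pieces is therefore an admissible prior with Bayes risk greater than $c'|Q|$. ∎

### 6.2 Proof of the Exact Minimax Risk of Section 3

**Proof of Theorem 3.** The upper bound is the case $O=X$ of Theorem 4, which is proved in the next subsection. For the lower bound, let $U$ be an admissible prior on a cube $Q$, with polynomial $P$. Let $\mathcal U\subset L_2(Q)$ be the finite-dimensional span of its values.

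Fix $\varepsilon>0$ and a partition of $X$ into congruent cubes $A$. Define $I_A$ and $s_A$ by
$$
I_A:=(1+\varepsilon)\max_A\,p/\sigma^2,\qquad nI_AL^2s_A^{2\alpha+d}=1 .
$$
Pack each $A$ with cells $z+s_AQ$ that have disjoint interiors and cover a fraction $1-o(1)$ of $A$. With an independent copy $U_{A,z}$ of $U$ for each cell, let
$$
f:=LP+L\sum_{A}\sum_zs_A^\alpha\,U_{A,z}\big((\cdot-z)/s_A\big).
$$
By Lemma 1, $|f|_{\alpha,X}\le L$. Moreover, $\|f\|_\infty\le LB_0+o(1)$, so that $f\in\mathcal H(L,B)$ for large $n$.

Condition on the design and fix a cell. Only the labels in this cell carry information about $U_{A,z}$. After subtracting $LP(x_i)$ and dividing by $\sigma(x_i)$, they form the vector $\Lambda U_{A,z}+\xi$, where $\xi$ is standard normal and
$$
\Lambda u:=\Big(Ls_A^\alpha\,u\big((x_i-z)/s_A\big)/\sigma(x_i)\Big)_i,\qquad u\in\mathcal U .
$$
By the choice of $s_A$, we have $\mathbb E\Lambda^*\Lambda\preceq(1+\varepsilon)^{-1}I$. In a fixed orthonormal basis of $\mathcal U$, the entries of $\Lambda^*\Lambda$ have variance $O(ns_A^{4\alpha+d})=o(1)$. Thus $\|\Lambda\|\le1$ with probability $1-o(1)$, uniformly over the cells.

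On this event, the labels can be simulated from $U_{A,z}+W$: project onto $\mathcal U$, apply $\Lambda$, and add independent Gaussian noise with covariance $I-\Lambda\Lambda^*$. The Bayes risk for the unweighted loss on the cell is therefore at least
$$
(1-o(1))\,L^2s_A^{2\alpha+d}\,b(U,1).
$$
There are $(1-o(1))|A|/(s_A^d|Q|)$ cells in $A$, and $L^2s_A^{2\alpha}=L^{2(1-a)}(nI_A)^{-a}$. Summing over the cells gives
$$
\liminf_{n\to\infty}n^a\mathcal R_n^*\ge\frac{b(U,1)}{|Q|}\,L^{2(1-a)}\sum_A|A|\,I_A^{-a}\min_Aw .
$$
We refine the partition, let $\varepsilon\to0$, and apply Theorem 2. ∎

### 6.3 Proofs Related to the Localized Estimator of Section 4

We begin with the risk of a candidate on a single cube.

**Lemma 11.** *Fix $t>0$ and a rule $(k,N,\psi)$. Let $g$ be the candidate with this rule and parameters $m=1/\ell$ and $\lambda$, and let $Q=z+\ell X$ be one of its cubes. Assume that, as $n\to\infty$,*
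$$
\frac{\sigma^2(z)}{np(z)L^2\ell^{2\alpha+d}}\to t\qquad\text{and}\qquad\frac{\lambda}{L\ell^\alpha}\to1. \tag{11}
$$
*Then*
$$
\mathbb E\int_Q(g-f)^2dx\le|Q|\,L^2\ell^{2\alpha}\big(r(\psi,t)+\kappa t+o(1)\big).
$$
*The bound is uniform over all $f$ with $|f|_{\alpha,Q}\le L$ and $\|f\|_\infty\le B$, and over every family of cubes and parameters for which (11) holds uniformly.*

**Proof.** Write $f(z+\ell u)=q(u)+L\ell^\alpha\theta(u)$ with $q\in\mathcal P_k$ and $\theta\in\Theta$. Let $\varphi$ be the vector formed by an orthonormal basis of $\mathcal P_N$, and identify polynomials with their coefficient vectors. Put $\nu:=np(z)\ell^d$, which is of order $n^a$. With $u_i:=(x_i-z)/\ell$ and sums running over the training points in $Q$, define
$$
H:=\frac1\nu\sum_i\varphi(u_i)\varphi(u_i)^\top,\qquad
H_\sigma:=\frac1\nu\sum_i\frac{\sigma^2(x_i)}{\sigma^2(z)}\varphi(u_i)\varphi(u_i)^\top,
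$$
$$
h:=\frac1\nu\sum_i\varphi(u_i)\,(\theta-\Pi_N\theta)(u_i).
$$
Since $p$ and $\sigma$ are uniformly continuous and $n_2=o(n)$, their expectations are $I+o(1)$, $I+o(1)$, and $o(1)$, respectively. The summands are bounded uniformly in $\theta$. By Bernstein's inequality, for large $n$ all three are within $1/\log n$ of their expectations, except on an event of probability at most $n^{-2}$. Because of the clipping, this event contributes $O(|Q|n^{-2}\log^2n)$, which is negligible.

Outside this event, condition on the design. The normal equations give
$$
\hat q=q+L\ell^\alpha(\Pi_N\theta+\zeta),
$$
where $\zeta$ is Gaussian with mean $H^{-1}h=o(1)$ and covariance
$$
\frac{\sigma^2(z)}{\nu L^2\ell^{2\alpha}}H^{-1}H_\sigma H^{-1}=tI+o(1).
$$
Hence $\zeta$ can be coupled with $\sqrt t\,\Pi_NW$ at mean square distance $o(1)$. Recall that $\psi$ is bounded and Lipschitz and that $\lambda/(L\ell^\alpha)\to1$. The error of (2), divided by $L\ell^\alpha$, thus differs by $o(1)$ in mean square from
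$$
\sqrt t\,\Pi_kW+\Big(\psi\big((\Pi_N-\Pi_k)(\theta+\sqrt tW)\big)-\theta\Big).
$$
The two terms are orthogonal, and their expected squared norms are $\kappa t$ and at most $r(\psi,t)$. Clipping does not increase the error once $\log n\ge B$. ∎

**Proof of Theorem 4.** Fix $\varepsilon\in(0,1)$. By (1) and Lemma 7, there are $t>0$ and a rule with
$$
r(\psi,t)+\kappa t\le(c+\varepsilon)t^a.
$$
This rule is used for all large $n$.

Let $A$ be a validation cube that meets the support of $w$, and pick $x_A\in A$. Define $\ell_A$ by $\sigma^2(x_A)=t\,np(x_A)L^2\ell_A^{2\alpha+d}$. Our grids contain parameters with $1/m=(1+o(1))\ell_A$ and $\lambda=(1+o(1))L\ell_A^\alpha$. Let $g_A$ be the corresponding candidate.

For large $n$, the cubes of $g_A$ that meet $A$ lie in $O$. They have total volume $(1+o(1))|A|$ and satisfy (11) uniformly. Lemma 11 therefore yields, uniformly in $A$ and $f\in\mathcal F$,
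$$
\mathbb E\int_A(g_A-f)^2dx\le(c+\varepsilon+o(1))\,|A|\,L^{2(1-a)}\Big(\frac{\sigma^2(x_A)}{np(x_A)}\Big)^a. \tag{12}
$$

For the validation step, we use the usual exponential moment argument. Condition on the training data. For a candidate $g$ and a validation pair $(x,y)$, let
$$
D:=\mathbf 1_A(x)(g-f)(x),\qquad e_g:=\mathbb ED^2,
$$
$$
\zeta_g:=\mathbf 1_A(x)\big((y-g(x))^2-(y-f(x))^2\big)=D^2-2\sigma(x)\xi D .
$$
For large $n$, we have $|D|\le2\log n$. Put $\mu:=\varepsilon/(2\|\sigma\|_\infty^2+2\log^2n)$. Integrating out $\xi$ and using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we find
$$
\mathbb Ee^{-\mu\zeta_g}\le\mathbb Ee^{-\mu(1-2\mu\|\sigma\|_\infty^2)D^2}\le1-\mu(1-\varepsilon)e_g\le e^{-\mu(1-\varepsilon)e_g}.
$$
Let $\hat e_g$ be the validation average of $\zeta_g$, and let $M$ be the number of candidates. Jensen's inequality now gives
$$
\mathbb E\max_g\big((1-\varepsilon)e_g-\hat e_g\big)\le\frac{\log M}{\mu n_2}.
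$$
The selected candidate minimizes $\hat e_g$, and $\mathbb E\hat e_{g_A}=e_{g_A}$. After averaging over the training data, we obtain
$$
(1-\varepsilon)\,\mathbb E\int_Ap\,(\hat f_n-f)^2dx\le\mathbb E\int_Ap\,(g_A-f)^2dx+\frac{\log M}{\mu n_2}.
$$
We multiply by $\max_Aw/\min_Ap$, insert (12), and sum over $A$. The remainders add up to a power of $\log n$ divided by $n$, which is $o(n^{-a})$. Since $\max_Ap/\min_Ap\to1$ uniformly, the main terms form a Riemann sum. Hence the limit superior is at most $(c+\varepsilon)\Phi/(1-\varepsilon)$, and we let $\varepsilon\to0$. ∎

### 6.4 Proofs of Section 5

**Proof of Theorem 5.** The idea is that a linear estimator either has a large bias, or has Gaussian fluctuations that violate the Hölder condition and can be projected away. In this proof, constants may depend on $L$, $p$, $\sigma$, and $w$, but not on $R$, $n$, or the estimator.

Fix a cube on which $w\ge w_0>0$. Pack it with $M\ge c_1R^{-d}n^{1-a}$ cubes $Q$ of side $\ell:=Rn^{-1/(2\alpha+d)}$, where $R$ is chosen below and $n$ is large. Let $\hat f$ be linear. Given the design,
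$$
\hat\theta_Q:=\langle\hat f,\phi_Q\rangle=b_{Q,0}+\sum_ib_{Q,i}y_i
$$
is Gaussian with variance $v_Q:=\sum_ib_{Q,i}^2\sigma^2(x_i)$, which does not depend on $f$. Put $\bar I:=\max_Xp/\sigma^2$, and let $\bar\pi$ be the average over $Q$ of $\mathbb P\big(v_Q\ge1/(16n\bar I)\big)$.

*Case $\bar\pi\le1/2$.* Let
$$
\gamma_Q:=\sum_ib_{Q,i}\phi_Q(x_i),\qquad S_Q:=\sum_i\phi_Q^2(x_i)/\sigma^2(x_i).
$$
Then $\gamma_Q^2\le v_QS_Q$, and Markov's inequality gives $\mathbb P(S_Q>4n\bar I)\le1/4$. On average over $Q$, we thus have $|\gamma_Q|\le1/2$ with probability at least $1/4$.

Let $f:=\mu\sum_Qe_Q\phi_Q$ with independent uniform signs and $\mu:=Lc_0\ell^{\alpha+d/2}$. By (6), $f\in\mathcal H(L,B)$ for large $n$. The error $\hat\theta_Q-\mu e_Q$ is affine in the signs and the noise, and the coefficient of $e_Q$ is $\mu(\gamma_Q-1)$. By Bessel's inequality, the average risk is at least
$$
w_0M\mu^2/16\ge c_2R^{2\alpha}n^{-a}.
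$$
We fix $R$ such that $c_2R^{2\alpha}\ge2c\,\Phi$.

*Case $\bar\pi>1/2$.* Since $\Pi_k\phi=0$, Taylor's formula shows that $\mathcal H(L,B)$ is contained in
$$
\mathcal K:=\big\{g:|\langle g,\phi_Q\rangle|\le C_2R^{\alpha+d/2}n^{-1/2}\text{ for all }Q\big\}.
$$
This set is closed and convex in $L_2(w\,dx)$. Let $\tilde f$ be the projection of $\hat f$ onto it. The Pythagorean inequality for convex sets and Bessel's inequality give, for $f\in\mathcal H(L,B)$,
$$
\mathcal R_n(\hat f,f)\ge\mathcal R_n(\tilde f,f)+w_0\sum_Q\mathbb E\big(|\hat\theta_Q|-C_2R^{\alpha+d/2}n^{-1/2}\big)_+^2 .
$$
The expectation of an even convex function of a Gaussian variable is smallest when the mean is zero, and it then increases with the variance. For every $f$, the last term is therefore at least
$$
\frac{w_0M}{2n}\,\mathbb E\Big(\frac{|\xi|}{4\sqrt{\bar I}}-C_2R^{\alpha+d/2}\Big)_+^2\ge\varepsilon_Rn^{-a},
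$$
where $\xi$ is standard normal and $\varepsilon_R>0$ does not depend on $n$ or $\hat f$. Taking the supremum over $f$ shows that the maximal risk of $\hat f$ is at least $\mathcal R_n^*+\varepsilon_Rn^{-a}$.

By Theorem 3, the limit inferior in the assertion is at least $\min\{2c\,\Phi,\ c\,\Phi+\varepsilon_R\}>c\,\Phi$. ∎

For the last proof, we need two standard facts about a centered continuous Gaussian process on a compact set, see (Adler and Taylor, 2007, Chapter 2). By the Sudakov–Fernique inequality, the expected supremum does not decrease if all increment variances are increased. By the Borell–TIS inequality, the supremum exceeds its mean by $u>0$ with probability at most $\exp(-u^2/(2s^2))$, where $s^2$ bounds the variances of the process.

**Proof of Theorem 6.** Here $\alpha=\kappa=1$ and $a=2/(d+2)$. All constants $C$ in this proof are universal.

*Upper bound.* In the cosine basis of $L_2(X)$, indexed by $j\in\mathbb N_0^d$, every $\theta\in\Theta$ satisfies
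$$
\sum_j\pi^2|j|^2\theta_j^2=\int_X|\nabla\theta|^2\le1.
$$
Pinsker's filter multiplies the observed coefficients by $(1-\pi|j|t^{a/2}/\Omega)_+$. Its squared bias is at most $t^a\Omega^{-2}$. As $t\to0$, a Riemann sum and (3) show that its variance is asymptotic to
$$
t^a\,\frac{2V_d\,\Omega^d}{(2\pi)^d(d+1)(d+2)}=t^a\,\frac2d\,\Omega^{-2}.
$$
Its maximal risk is thus at most $(c_d^{\rm Pin}+o(1))t^a$.

The proof of Theorem 5 also applies to the white noise model on $\Theta$, with $n=1/t$ and $w=L=\bar I=1$. Indeed, the functions (6) lie in $\Theta$, and for $\hat\theta_Q=\langle b_Q,\theta+\sqrt tW\rangle$ we take $v_Q=t\|b_Q\|_2^2$, $\gamma_Q=\langle b_Q,\phi_Q\rangle$, and $S_Q=1/t$. Theorem 2 takes the place of Theorem 3. Since the filter is linear, we conclude that $c<c_d^{\rm Pin}$.

*Lower bound.* We show that a hard Gaussian prior is very close to a Lipschitz function. Let $\varepsilon:=8\sqrt{\log d/d}$ and $1+\tau:=(1+\varepsilon)^2$. By enlarging $C$, we may assume that $d$ is so large that $\tau\le1$. For large $T$, let
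$$
\Xi:=\{\omega\in(2\pi/T)\mathbb Z^d:0<|\omega|\le\Omega\}.
$$
The real trigonometric polynomials with frequencies in $\Xi$ form a subspace of $L_2(Q_T)$ of dimension $|\Xi|$. Let $F$ be the centered Gaussian element of this space with covariance $s_0I$, where $s_0:=T^d/(|\Xi|\Omega^2)$. By (3), $s_0\to d/((d+1)(d+2))<1/d$ as $T\to\infty$. For large $T$, this gives
$$
b\big(F,(1+\tau)^{-1}\big)=\frac{|\Xi|s_0}{1+(1+\tau)s_0}\ge\frac{T^d\Omega^{-2}}{1+2/d}. \tag{13}
$$

As a periodic field on $\mathbb R^d$, $F$ is stationary with variance $\Omega^{-2}$. Since $\Xi$ is invariant under permutations and sign changes of the coordinates,
$$
\mathbb E(F(x)-F(y))^2\le\frac{1}{\Omega^2|\Xi|}\sum_{\omega\in\Xi}\langle\omega,x-y\rangle^2\le\frac{|x-y|^2}d .
$$
Fix $x$ and let $M(\rho):=\sup_{|u|\le\rho}(F(x+u)-F(x))$. We compare with the process $\langle\xi,u\rangle/\sqrt d$, where $\xi$ is standard normal in $\mathbb R^d$. The Sudakov–Fernique inequality gives $\mathbb EM(\rho)\le\rho$. Integrating the Borell–TIS inequality with $s^2:=\min\{\rho^2/d,\,4\Omega^{-2}\}$ then yields
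$$
\mathbb E\big(M(\rho)-(1+\varepsilon/2)\rho\big)_+^2\le2s^2e^{-\varepsilon^2\rho^2/(8s^2)}\le2\rho^2e^{-\varepsilon^2d/16}\,e^{-\varepsilon^2\rho^2\Omega^2/64}. \tag{14}
$$

Now consider the $(1+\varepsilon)$-Lipschitz envelope
$$
U(x):=\sup_{y\in\mathbb R^d}\big(F(y)-(1+\varepsilon)|x-y|\big)\ge F(x).
$$
Let $\rho_j:=(1+\varepsilon/3)^j$ for $j\in\mathbb Z$. Splitting the supremum into the shells $\rho_{j-1}\le|x-y|\le\rho_j$ and using $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$, we obtain
$$
(U(x)-F(x))^2\le\sum_{j\in\mathbb Z}\big(M(\rho_j)-(1+\varepsilon/2)\rho_j\big)_+^2 .
$$
For every geometric sequence $(y_j)_{j\in\mathbb Z}$ with ratio $1+\varepsilon/3$, we have $\sum_jy_j^2e^{-y_j^2}\le C/\varepsilon$. Hence (14) implies
$$
\mathbb E(U(x)-F(x))^2\le C\varepsilon^{-3}e^{-\varepsilon^2d/16}\,\Omega^{-2}\le Cd^{-5/2}\,\Omega^{-2}.
$$

We apply Lemma 8 with constant $Z$, $G=0$, $\Delta=F-U$, and $h=Cd^{-5/2}\Omega^{-2}T^d$. Since $\tau^2\ge1/d$, it follows from (13) that
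$$
b(U,1+\tau)\ge(1-C/d)\,\Omega^{-2}T^d.
$$
The function $U/(1+\varepsilon)$ is $1$-Lipschitz, and so (5) gives
$$
v_T(1)+1\ge b\Big(\frac U{1+\varepsilon},1\Big)\ge\frac{1-C/d}{(1+\varepsilon)^2}\,\Omega^{-2}T^d .
$$
Letting $T\to\infty$ and using (10) and (3) proves the lower bound. Finally, Stirling's formula gives $V_d^{2/d}\sim2\pi e/d$, and hence $c_d^{\rm Pin}\sim e/(2\pi d)$. ∎

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441, 2025.

J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 55, 1959.

L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26, 1998.

T. T. Cai. Minimax and adaptive inference in nonparametric function estimation. *Statist. Sci.*, 27, 2012.

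D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99, 1994.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18, 1990.

D. L. Donoho and M. G. Low. Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.*, 20, 1992.

J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

M. Eberts and I. Steinwart. Optimal learning rates for localized SVMs. arXiv:1507.06615, 2015.

S. Efromovich. On nonparametric regression for IID observations in a general setting. *Ann. Statist.*, 24, 1996.

S. Efromovich and M. S. Pinsker. A learning algorithm for nonparametric filtering. *Automat. Remote Control*, 45, 1984.

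K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39, 1953.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 2005.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38, 1993.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, 13, 1985.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

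M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36, 2008.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C.-H. Zhang. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, 33, 2005.
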